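# A sharp threshold on source size for transferring one coefficient in the logistic domain-varying coefficient model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the domain-varying coefficient model, regression coefficients change smoothly with an observed domain identifier. Chen and Mukherjee obtained the same transfer rate in this model for linear and logistic responses. We ask whether the logistic rate survives when only the coefficient of interest is smooth, while the intercept, $q\ge1$ other slopes and the covariate density vary arbitrarily across $K$ source domains of size $m$. We assume bounded coefficients, covariate densities bounded above and below on a cube, and conditional entropy of the response at least $H$. As $K\to\infty$ there is a sharp threshold at
$$m=(q/H)\log\log K.$$
Above it, the rate is attained with no logarithmic loss. Below it, every estimator loses a power of $\log K$ on the source term of the rate. For large fixed $m$, the loss on that term is a power of $K$ whose exponent is $2^{-m/q}$ up to factors polynomial in $m$. The lower bounds use the variation of the covariate density across domains.

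## 1 Introduction

Related domains often share only part of a regression function. The effect of an exposure may drift slowly over time, while the effects of the adjustment variables change erratically from one study to the next. A transfer method should then use the smooth coefficient and assume as little as possible about the rest.

Chen and Mukherjee [1] formalize relatedness by the domain-varying coefficient model (DVCM). Each of $K$ source domains carries an identifier $U_k$, the identifiers have spread $\gamma$, and every coefficient is a $\beta$-Hölder function of the identifier. With $n$ source and $n_0$ target observations, their squared-error rate is $n_0^{-1}\wedge r(n)$, where
$$
r(x)=\max\left\{(K/\gamma)^{-2\beta},\ (x/\gamma)^{-\frac{2\beta}{2\beta+1}},\ x^{-1}\right\}. \tag{1.1}
$$
They give minimax bounds for linear responses, and an upper bound of the same order, in probability, for generalized linear responses. The size of an individual source enters only through $n$.

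We determine how far their smoothness assumption can be removed. Consider
$$
\mathbb P(Y=1\mid X,Z,U=u)=\sigma\big(\alpha(u)+\theta(u)X+\eta(u)^\top Z\big),\qquad \sigma(t)=\frac1{1+e^{-t}}, \tag{1.2}
$$
with $Z\in\mathbb R^q$. The goal is to estimate $\theta(u_0)$. Only $\theta$ is smooth. The functions $\alpha,\eta$ and the covariate density are bounded, the density also from below, and may depend on $u$ in any way. Each source has $m$ observations.

For linear responses, partialling out within a domain removes $(\alpha,\eta)$ exactly once $m\ge q+2$. In (1.2), conditioning on $\sum_iY_i$ removes $\alpha$. The sufficient statistic for $\eta$, however, is $S=\sum_iY_iZ_i$. With continuous covariates it determines all the responses, so conditioning on it leaves no information.

The intuition for our results is that exact conditioning is unnecessary. Cancelling the polynomials in $S$ of degree about $\log K$ makes the effect of $\eta$ smaller than any power of $K$. Such polynomials resolve about $(\log K)^q$ locations, whereas a domain has about $e^{mH}$ typical response vectors. Information about $\theta$ should survive exactly when the second number exceeds the first. Write $r=r(Km)$. Under the assumptions of Section 3, we prove the following.

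1. **Lower bound.** If $m\le(1-\varepsilon)(q/H)\log\log K$, every estimator has maximal risk at least of order $n_0^{-1}\wedge r(\log K)^c$.
2. **Matching construction.** If $m\ge(1+\varepsilon)(q/H)\log\log K$, the rate $n_0^{-1}\wedge r$ is attained.
3. **Bounded source size.** For every fixed $m$, the source term $r$ deteriorates by a power of $K$. For large $m$, the exponent is $2^{-m/q}$ up to polynomial factors.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 lists open questions. All proofs are in the Appendix.

**Positioning in the existing literature.** Coefficients of unequal smoothness were studied by Fan and Zhang [2], who still require smooth nuisance coefficients. Recent lower bounds for multi-source transfer [3, 4] concern adaptation and inference under source–target discrepancies. Here the smoothness of $\theta$ is known, and the obstacle is the incidental parameter problem [5].

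Conditional likelihood handles unit-specific logistic intercepts [6, 7]. For general nuisance parameters, first-order bias correction needs $m\gg K^{1/3}$ [8]. Bonhomme, Jochmans and Weidner [9], extending projected scores [10], allow $m$ to be any fixed positive power of $K$. They also note that a binary panel has only $2^m$ outcomes, which limits their construction. Functional differencing [11] seeks exact nuisance-free moments, and Dhaene and Weidner [12] develop approximate ones. Exponential shrinkage in $m$ is known for certain identified sets with discrete regressors [13]. The principle of cancelling polynomials in $S$ comes from [9–12]. To our knowledge, the threshold, its entropy constant and the exponents for fixed $m$ are new.

Several other ideas are borrowed. The collision count is of the kind used in random binning [14] and number partitioning [15]. Perturbing the covariate density together with a nuisance parameter appears in [16]. Retaining only units with nearly equal covariates appears in [17].

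**Notations.** Put $\mu=\beta/(2\beta+1)$, $l=\lceil\beta\rceil-1$, $n=Km$ and $\operatorname{ent}(p)=-p\log p-(1-p)\log(1-p)$. We write $W=(X,Z)\in[-1,1]^{1+q}$. Densities of $W$ are taken with respect to the uniform probability on this cube. Positive constants $c,C$ may change from line to line. They depend only on $\varepsilon$ and the fixed parameters of Section 3, and a subscript $m$ allows dependence on $m$.

## 2 Methodology

The procedure uses a block size $b\le m$, a degree $D\ge1$, and a small constant $\kappa$ fixed in Lemma A.1. The parameters in Assumptions 3.1–3.3 are treated as known.

**Step I: A loss nearly free of the nuisance coefficients.** Take a block $(W_i,Y_i)_{i\le b}$ from one domain. For $y\in\{0,1\}^b$ let
$$
N(y)=\sum_iy_i,\qquad S(y)=\sum_iy_iZ_i,\qquad T(y)=\sum_iy_iX_i .
$$
A *cell* is a set $\mathcal C=\{y:N(y)=j,\ S(y)\in z+[0,1)^q\}$ with $z\in\mathbb Z^q$. For $\tau$ in the grid $\mathcal G=\kappa\sqrt b\,\mathbb Z\cap[-b,b]$, define the label
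$$
s_\tau(y)=\operatorname{sign}(T(y)-\tau)\,\mathbf 1\{|T(y)-\tau|\ge\kappa\sqrt b\}.
$$
Given a trial value $\vartheta$, a cell $\mathcal C$ and $\tau\in\mathcal G$, solve the linear program
$$
\max_{0\le\phi\le|s_\tau|}\ \sum_{y\in\mathcal C}e^{\vartheta T(y)}\phi(y)
\quad\text{subject to}\quad
\sum_{y\in\mathcal C}e^{\vartheta T(y)}\phi(y)s_\tau(y)P(S(y))=0 \tag{2.1}
$$
for all polynomials $P$ of degree at most $D$. Let $\tau_{\mathcal C}$ give the largest value, with optimizer $\phi$, and set $\psi_\vartheta=\phi\, s_{\tau_{\mathcal C}}$ on $\mathcal C$. The loss of the block is
$$
\ell(\vartheta)=-b^{-1/2}\int_0^\vartheta\psi_t(Y)\,dt,\qquad |\vartheta|\le B+L. \tag{2.2}
$$
Ties are broken by least $\tau$ and then least Euclidean norm, here and in the dual program. All these objects are then Borel.

**Step II: Local polynomial pooling.** After a reflection, assume that the support of the identifiers contains $[u_0,u_0+\gamma/2]$. Let $I_j=[\frac{2j}{2l+1},\frac{2j+1}{2l+1}]$ for $0\le j\le l$. Call $h\in\{2^{-1},2^{-2},\dots\}$ *admissible* if each interval $u_0+\gamma hI_j$ contains at least $J_h=\lceil a_0'Kh/(4l+2)\rceil$ source identifiers. Let $\hat h$ be the least admissible value that is at least
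$$
h_0=\tfrac12\wedge\max\{K^{-1},(n\gamma^{2\beta})^{-1/(2\beta+1)}\}.
$$
If there is none, output $0$.

Otherwise keep the first $J_{\hat h}$ domains in each interval, and cut each domain into $\lfloor m/b\rfloor$ blocks. Block $j$ has a loss $\ell_j$ and a position $t_j=(U-u_0)/(\gamma\hat h)$, where $U$ is its identifier. Let $\hat P$ minimize $\sum_j\ell_j(P(t_j))$ over polynomials of degree at most $l$ with $\|P\|:=\sup_{[0,1]}|P|\le B+L$. Output $\hat P(0)$.

When $n_0^{-1}$ is smaller than the risk bound for this estimator, we use the target-only maximum likelihood estimator instead.

## 3 Theoretical Analysis

Given the identifiers, all observations are independent. In a domain with identifier $u$, the covariate $W$ has density $f_u$ and $Y$ follows (1.2). Each source has $m$ observations. The target, at $u_0$, has $n_0\ge1$.

**Assumption 3.1 (Identifiers).** The $U_k$ are i.i.d. on an interval of length $\gamma$ containing $u_0$, with density between $a_0'/\gamma$ and $a_0/\gamma$. Moreover $K^{-A}\le\gamma\le1$ for a constant $A$.

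**Assumption 3.2 (One smooth coefficient).** The function $\theta$ satisfies $|\theta^{(l)}(u)-\theta^{(l)}(u')|\le L|u-u'|^{\beta-l}$. The maps $\alpha,\eta,f$ are Borel, and for every $u$,
$$|\alpha(u)|+|\theta(u)|+\|\eta(u)\|_1\le B,\qquad \tfrac12\le f_u\le2 .$$

**Assumption 3.3 (Entropy).** In every domain, $\mathbb E\operatorname{ent}(\mathbb P(Y=1\mid W))\ge H$, where $\operatorname{ent}(\sigma(B))\le H<\log2$.

**Discussions on the assumptions.** Assumption 3.2 keeps the Hölder condition of [1] for one coordinate only. As in [1], the covariate law may depend on the domain, and our lower bounds use this freedom. When $H=\operatorname{ent}(\sigma(B))$, Assumption 3.3 follows from Assumption 3.2. The results therefore also give the threshold for the class defined by boundedness alone.

Fix an identifier density as in Assumption 3.1, and define
$$
\mathcal R=\inf_{\hat\theta}\ \sup_{\alpha,\theta,\eta,f}\ \mathbb E\big(\hat\theta-\theta(u_0)\big)^2,\qquad m_K=\frac qH\log\log K .
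$$
The supremum is over Assumptions 3.2 and 3.3. In the next two theorems, $\varepsilon\in(0,1)$ is fixed and $K$ is sufficiently large.

**Theorem 3.4.** If $1\le m\le(1-\varepsilon)m_K$, then
$$\mathcal R\ge c\,\{n_0^{-1}\wedge r(\log K)^c\}.$$

Transfer improves on the target-only rate when $n_0r\to0$. In that regime, Theorem 3.4 shows that $\mathcal R/(n_0^{-1}\wedge r)\to\infty$. The next result shows that the constant $q/H$ is exact.

**Theorem 3.5.**

(a) If $m\ge(1+\varepsilon)m_K$, then $c\,(n_0^{-1}\wedge r)\le\mathcal R\le C\,(n_0^{-1}\wedge r)$.

(b) If $m\ge(1+\varepsilon)\,q\log_2\log K$, then $\mathcal R\le C\,\{n_0^{-1}\wedge r(\log K)^C\}$.

Since $H<\log2$, the range in (b) extends below $m_K$ for small $\varepsilon$. The loss in Theorem 3.4 is thus of the correct form just below the threshold. For bounded $m$ it is much larger.

**Theorem 3.6.** For every fixed $m\ge1$ and all sufficiently large $K$,
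$$
\mathcal R\ge c_m\{n_0^{-1}\wedge rK^{\underline d_m}\},\qquad \underline d_m=\frac{\mu^2}{2000\,q^3m^4}\,2^{-m/q}.
$$
There is a constant $m_0$ such that, for every fixed $m\ge m_0$ and all sufficiently large $K$,
$$
\mathcal R\le C_m\{n_0^{-1}\wedge rK^{\overline d_m}\},\qquad \overline d_m=2q\,m^{q+6}\,2^{-m/q}.
$$

The three theorems are proved in Appendix B.

**Remark 3.7.** Take $m\le K$, $n_0=1$ and $\gamma=K^{-1/\beta}$, so that $r=1/n$. The bump in the proof of Lemma A.3 can then be replaced by a constant, and all three theorems hold with $\theta$ constant. Thus $m_K$ is also the threshold for root-$Km$ estimation of a common slope in a logit panel with $q$ unit-specific slopes. This is under Assumptions 3.2 and 3.3, with i.i.d. sampling within units.

## 4 Conclusion and future work

Under our assumptions, the rate of [1] for one logistic coefficient needs no smoothness of the others once sources have slightly more than $(q/H)\log\log K$ observations. With slightly fewer, it fails whenever transfer matters. The results are asymptotic, and we have not optimized the constants. Three questions remain open.

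1. **A common covariate law.** The upper bounds still hold when $f_u$ does not depend on $u$, but the lower bounds of Theorems 3.4 and 3.6 do not cover that case.
2. **Other responses.** We expect the same entropy formula for Poisson regression, but have not proved it.
3. **Inference.** We do not know whether the efficient asymptotic variance is attainable immediately above the threshold.

# Appendix

## A Auxiliary lemmas

Besides standard concentration and empirical process inequalities, we use three published facts.

- **(F1)** [18] A sum of $k$ independent random vectors in $\mathbb R^d$, each with Lebesgue density at most $M$, has density at most $M(e/k)^{d/2}$.
- **(F2)** [19] Let $P\ne0$ be a polynomial of degree at most $D$ on $\mathbb R^q$. The $x$-neighborhood of its zeros in a unit cube has volume at most $C_q\sum_{j=1}^q(Dx)^j$. Hence, if the cube is cut into $R^q$ equal subcubes with $R\ge D$, then $P$ takes both signs on at most $C_q'DR^{q-1}$ of them.
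- **(F3)** [20] For a polynomial $G\neq0$ of degree at most $d$ and a cube $Q$, we have $\operatorname{vol}\{x\in Q:|G(x)|\le t\}\le C_{G,Q}\,t^{1/d}$.

### A.1 Auxiliary lemmas for the upper bounds

For a block, let $p(y)$ be the conditional probability of $Y=y$ given $\mathbf W=(W_1,\dots,W_b)$.

**Lemma A.1.** There are $\kappa,b_0,c,C>0$, depending only on $(q,B,L)$, with the following property. Let $b\ge b_0$, and let the block be i.i.d. with $f\le4$ and $|\alpha|+|\theta|+\|\eta\|_1\le B$. Put $\zeta=e^{Cb}\|\eta\|_1^{D+1}/(D+1)!$. Then, for all $|\vartheta|\le B+L$,
$$
c_0\{(\vartheta-\theta)^2\wedge b^{-1}\}-\zeta\ \le\ \mathbb E\ell(\vartheta)-\mathbb E\ell(\theta)\ \le\ (\vartheta-\theta)^2+\zeta \tag{A.1}
$$
holds in each of the following cases:

(i) with $c_0=c$, if $\mathbb P\{p(Y)\le(Db^{q+5})^{-q}\}\ge0.99$;

(ii) with $c_0=e^{-Cb}$, if $Db^{q+5}\le2^{b/q}$.

**Lemma A.2.** Suppose that Assumption 3.1 holds, that $\theta$ is as in Assumption 3.2, and that $b\le m\wedge\log K$. Suppose (A.1) holds in every source with $c_0\le1$ and $\zeta\le C_0r$. Then the estimator of Step II has risk at most $Cc_0^{-4}r$, where $C$ may depend on $C_0$.

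### A.2 Auxiliary lemmas for the lower bounds

Fix $\rho<1/2$ with $\operatorname{ent}(\rho)>H$, and let $\alpha_0=\sigma^{-1}(\rho)$. Choose $\omega\in(0,1/10]$ with $\operatorname{ent}(\sigma(|\alpha_0|+2\omega))\ge H$. This also gives $|\alpha_0|+2\omega\le B$. Constants may depend on $\rho$ and $\omega$.

A *nuisance value* is a pair $\xi=(\eta,f)$ with $\|\eta\|_1\le\omega$ and $1/2\le f\le2$. A domain with intercept $\alpha_0$, slope $\theta=v\in[0,\omega]$ and any nuisance value satisfies the pointwise constraints of Assumptions 3.2 and 3.3.

Let $\mathbb P_0$ be the law of $m$ observations when $v=0$ and $\xi=\xi_0:=(0,1)$. Under $\mathbb P_0$, the covariates are uniform and the responses are independent of them. Let $\mathcal L_{v,\xi}$ be the likelihood ratio of a domain with respect to $\mathbb P_0$. The score for $v$ is $V(Y)$, where
$$V(y)=\sum_iX_i(y_i-\rho).$$

**Lemma A.3.** Let $J>0$ and $\delta_0^2=n_0^{-1}\wedge r(KJ)$. Suppose that for $0\le v\le\omega\delta_0$ there are laws $\pi_{0,v},\pi_{1,v}$ on a fixed finite set of nuisance values, continuous in $v$, such that
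$$
\mathrm{KL}\Big(\int\mathcal L_{v,\xi}\,d\pi_{1,v}\ \Big\|\ \int\mathcal L_{0,\xi}\,d\pi_{0,v}\Big)\le Jv^2 .
$$
Then $\mathcal R\ge c\,\delta_0^2$.

Say that a statistic $F$ has *cost at most* $\Lambda$ if it is a finite sum
$$
F=\sum_jc_j\,e^{\eta_j^\top S(Y)}\prod_{i=1}^mg_{ji}(W_i),\qquad \|\eta_j\|_1\le\omega,\quad|g_{ji}|\le1,\quad\sum_j|c_j|\le\Lambda .
$$

**Lemma A.4.** Let $m\le\sqrt{\log K}$ and $K^{-\mu/4}\le I\le1$. Suppose some $F$ of cost at most $K^{\mu/8}$ satisfies $\mathbb E_0(F-V(Y))^2\le I$. Then, for large $K$, $\mathcal R\ge c\,\{n_0^{-1}\wedge I^{-2\mu}r\}$.

The last lemma is algebraic. Take variables $v=(v_j)_{j\le q}$ and $a=(a_{ij})_{i\le m,\,j\le q}$. For $y\in\{0,1\}^m$ put $v^y_j(a)=\prod_ia_{ij}^{2y_i-1}$. For a real Laurent polynomial $Q(v,a)$, write $Q|_y(a)=Q(v^y(a),a)$.

**Lemma A.5.** Let $D_*=2^{\lceil m/q\rceil}$. For each $y$ there is $Q_y$ with $Q_y|_y\neq0$ and $Q_y|_{y'}=0$ for all $y'\ne y$. The exponents of each $v_j$ in $Q_y$ lie in $[0,3mD_*]$. The exponents in $Q_y|_y$ are at most $15qm^2D_*$ in absolute value.

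## B Proofs of main theorems

### B.1 Proof of Theorem 3.4

Choose $\rho<\rho'<1/2$ with $H<\operatorname{ent}(\rho)<\operatorname{ent}(\rho')\le(1+\varepsilon)H$. We define a set $\mathcal T$ of response vectors as follows.

If $2^m\le(\log K)^{q/2}$, let $\mathcal T=\{0,1\}^m$. Otherwise let $\mathcal T=\{y:N(y)\le\rho'm\}$. In the second case,
$$|\mathcal T|\le e^{m\operatorname{ent}(\rho')}\le(\log K)^{q(1-\varepsilon^2)},\qquad \mathbb P_0(Y\notin\mathcal T)\le e^{-2m(\rho'-\rho)^2},$$
and $m\ge c\log\log K$. So in both cases,
$$
|\mathcal T|\le(\log K)^{q-c},\qquad\mathbb P_0(Y\notin\mathcal T)\le(\log K)^{-c}. \tag{B.1}
$$

**A narrow exponential sum.** Let $D$ be an odd integer of order $\log K/(\log\log K)^2$, and let $\lambda=\omega/(2qD)$. For large $K$, $\lambda m\le1$. With $\mathsf T_D$ the Chebyshev polynomial, set
$$
t(x)=\frac{\sinh\lambda x}{\sinh\lambda m},\qquad k(x)=\Big(\frac{\mathsf T_D(t(x))}{D\,t(x)}\Big)^2,\qquad\Phi(z)=\prod_{j=1}^qk(z_j).
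$$
On $[-m,m]$ we have $|x|/(2m)\le|t(x)|\le1$. Since $|\mathsf T_D(\sin x)|=|\sin Dx|$, it follows that $k(0)=1$ and $0\le k(x)\le1\wedge(2m/(Dx))^2$ on this interval. Thus $\int_{[-m,m]^q}\Phi\le(8m/D)^q$.

The function $k$ is a polynomial in $t$ of degree less than $2D$, with absolute coefficient sum at most $3^{2D}$. Also $t$ is a combination of $e^{\pm\lambda x}$ with absolute coefficient sum at most $1/\lambda$. Therefore
$$\Phi(z)=\sum_jc_je^{\eta_j^\top z},\qquad\|\eta_j\|_1\le\omega,\qquad\sum_j|c_j|\le(3/\lambda)^{2qD}.$$

**Approximating the score.** Define
$$
F=\sum_{y\in\mathcal T}V(y)\,\Phi\big(S(Y)-S(y)\big).
$$
Since $e^{-\eta^\top S(y)}=\prod_ie^{-y_i\eta^\top Z_i}$, the cost of $F$ is at most $m(2e)^m(3/\lambda)^{2qD}=K^{o(1)}$. Moreover,
$$
|F-V(Y)|\le m\,\mathbf 1\{Y\notin\mathcal T\}+m\Sigma,\qquad\Sigma=\sum_{y\in\mathcal T\setminus\{Y\}}\Phi(S(Y)-S(y)).
$$

Condition on $Y$ and replace $Z_i$ by $(2Y_i-1)Z_i$, which preserves its law. Then $S(Y)-S(y)$ becomes $\sum_{i\in A_y}Z_i\in[-m,m]^q$, where $A_y=\{i:y_i\ne Y_i\}$. Each such sum has Lebesgue density at most $1$.

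The same bound holds for the joint density of two sums over distinct nonempty sets $A,A'$. Indeed, after exchanging the sets if necessary, pick $i\in A\setminus A'$ and $i'\in A'$. Given the other covariates, the map from $(Z_i,Z_{i'})$ to the two sums is triangular with unit diagonal.

Hence $\mathbb E_0\Sigma^2\le a+a^2$, where $a=|\mathcal T|(8m/D)^q$. By (B.1) and $m\le m_K$, we get $\mathbb E_0(F-V(Y))^2\le(\log K)^{-c}$. Lemma A.4 completes the proof. ∎

### B.2 Proof of Theorem 3.5

**Lower bound.** Apply Lemma A.3 with both laws concentrated at $\xi_0$ and $J=m$.

**Target-only bound.** Maximize the target likelihood over the $\ell_1$-ball of radius $B$. By $f_{u_0}\ge1/2$ and Chebyshev's inequality, the empirical Gram matrix of $(1,W)$ has least eigenvalue at least $c$, except with probability $C/n_0$. When it does, the average negative log-likelihood is strongly convex on the ball. The estimation error is then at most $C$ times the norm of the average score. Thus $\mathcal R\le C/n_0$.

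**Source bounds.** Take $D=\lceil\log K\rceil$. For (a), let $b=\lceil(1+\varepsilon)m_K\rceil$. For large $K$,
$$q\log(Db^{q+5})\le bH/(1+\varepsilon/2).$$
The variable $-\log p(Y)$ is a sum of $b$ bounded i.i.d. terms with mean at least $H$. Chebyshev's inequality therefore gives case (i) of Lemma A.1, uniformly over domains.

For (b), let $b=\lceil(1+\varepsilon)q\log_2\log K\rceil$. Then case (ii) holds, with $c_0\ge(\log K)^{-C}$.

In both cases $\zeta\le e^{Cb}B^{D+1}/(D+1)!$ decays faster than every power of $K$, while $r\ge K^{-2\beta(1+A)}$. Lemma A.2 gives both claims. ∎

### B.3 Proof of Theorem 3.6

**Lower bound.** Fix any $\rho$ as in Section A.2. In Lemma A.5 substitute
$$
a_{ij}=e^{\lambda Z_{ij}},\qquad v_j=v_j^Y(a)=\exp\Big(2\lambda S_j(Y)-\lambda\sum_iZ_{ij}\Big),\qquad\lambda=\frac{\omega}{6qmD_*}.
$$
Then $Q_y$ becomes a statistic of cost at most $C_m$. It equals $\mathbf 1\{Y=y\}G_y(\mathbf Z)$, where $G_y(\mathbf Z)=Q_y|_y(a)$ is smooth in $\mathbf Z=(Z_1,\dots,Z_m)$.

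Up to a monomial factor, $Q_y|_y$ is a nonzero polynomial of degree at most $d=30q^2m^3D_*$. The vector $a$ has a bounded density on $[e^{-\lambda},e^\lambda]^{qm}$. By (F3), $\mathbb P_0(|G_y|\le2t)\le C_mt^{1/d}$.

For small $t$, cut $[-1,1]^{qm}$ into at most $C_mt^{-2qm}$ cubes of side at most $t^2$. On a cube with center $\mathbf z$, let $\chi_y=1/G_y(\mathbf z)$ if $|G_y(\mathbf z)|\ge t$, and $\chi_y=0$ otherwise. In the first case $|\chi_yG_y-1|\le C_mt$ on the cube. In the second case $|G_y|\le2t$ there. The indicator of a cube is a product over $i$, so
$$F=\sum_yV(y)\chi_y(\mathbf Z)Q_y$$
has cost at most $C_mt^{-3qm}$ and satisfies $\mathbb E_0(F-V(Y))^2\le C_mt^{1/d}$.

Apply Lemma A.4 with $t=K^{-\mu/(32qm)}$ and $I=t^{1/(2d)}$. Since $D_*\le2\cdot2^{m/q}$, we have $I^{-2\mu}=K^{\mu^2/(32qmd)}\ge K^{\underline d_m}$.

**Upper bound.** Let $b=m$, $D=\lfloor2^{m/q}m^{-q-5}\rfloor$ and $\lambda=r^{1/D}$. Choose $m_0\ge b_0$ so that $qm/D\le\overline d_m\le1/2$ for $m\ge m_0$. Retain a source only if all its $Z_i$ lie in $[-\lambda,\lambda]^q$. Given its identifier, this has probability between $2^{-m}\lambda^{qm}$ and $2^m\lambda^{qm}$. Since $r\ge1/n$,
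$$
K_1:=\lceil2^{-m-1}K\lambda^{qm}\rceil\ge c_mK^{1-\overline d_m}.
$$
At least $K_1$ sources are retained, except with probability $e^{-c_m\sqrt K}$. On the exceptional event output $0$.

Condition on the retention indicators and use the first $K_1$ retained sources. Their identifiers are i.i.d. and satisfy Assumption 3.1, with constants depending on $m$. Within each of these sources, the observations $(X_i,Z_i/\lambda,Y_i)$ are i.i.d., with covariate density at most $4$ and coefficients $(\alpha,\theta,\lambda\eta)$. Lemma A.1(ii) applies with $\zeta\le C_m\lambda^D=C_mr$.

For fixed $m$ and large $K_1$, the first term of (1.1) is dominated by the second. The rate for $K_1$ sources therefore lies between $r$ and $(K/K_1)r$. Lemma A.2 gives risk at most $C_mrK^{\overline d_m}$. Combine this with the target-only bound. ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma A.1

Fix $\vartheta$ and put $\Delta=\theta-\vartheta$. A subscript $t$ on $p$ or $\mathbb E$ means that the slope $\theta$ is replaced by $t$. Pinsker's inequality gives $\mathrm{TV}(p_\theta,p_\vartheta)\le\sqrt b|\Delta|/4$. On a cell $\mathcal C$ with corner $z$,
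$$
p_t(y)=a_{\mathcal C,t}\,e^{tT(y)}e^{\eta^\top(S(y)-z)},\qquad|\eta^\top(S(y)-z)|\le\|\eta\|_1\le B, \tag{C.1}
$$
where $a_{\mathcal C,t}$ does not depend on $y$.

**1. Duality.** By linear programming duality, there is a polynomial $P_{\mathcal C,\tau}$ of degree at most $D$ for which the value of (2.1) equals
$$
\sum_{y\in\mathcal C}e^{\vartheta T(y)}|s_\tau(y)|\big(1-s_\tau(y)P_{\mathcal C,\tau}(S(y))\big)_+ .
$$
Let $\mathcal E_\tau$ be the set of $y$ with $s_\tau(y)\ne0$ and $s_\tau(y)P_{\mathcal C,\tau}(S(y))\le0$, where $\mathcal C$ is the cell of $y$. This set depends only on $(\mathbf W,\vartheta,\tau)$. By the choice of $\tau_{\mathcal C}$, for every $\tau$,
$$\sum_{\mathcal C}e^{\vartheta T}|\psi_\vartheta|\ge\sum_{\mathcal C\cap\mathcal E_\tau}e^{\vartheta T}.$$
Together with (C.1), this gives
$$
\mathbb E_\vartheta\big[|\psi_\vartheta|\mid\mathbf W\big]\ge e^{-2B}\max_\tau p_\vartheta(\mathcal E_\tau). \tag{C.2}
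$$

**2. Collisions.** Let $R=Db^{q+3}$. Split each cell into *subcells* by cutting its unit cube into $R^q$ equal cubes, and write $y\sim y'$ when $y,y'$ share a subcell. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $\mathbf W$. We claim that, for $x>0$,
$$
\mathbb P\big\{\tilde Y\ne Y,\ \tilde Y\sim Y,\ |T(Y)-T(\tilde Y)|\le x\sqrt b\big\}\le Cx\,R^{-q}b^{-(q+1)/2}. \tag{C.3}
$$

Put $d_i=Y_i-\tilde Y_i$. The number $k$ of nonzero $d_i$ is binomial with success probability at least $c$. Their signs are independent and uniform, so $\mathbb P(\sum_id_i=0\mid k)\le k^{-1/2}$ for $k\ge1$.

Given $(d_i)$, the $W_i$ are independent, and those with $d_i\neq0$ have density at most $C$. By (F1), $\sum_id_iW_i$ then has density at most $Ck^{-(q+1)/2}$.

The event in (C.3) requires $k\ge1$ and $\sum_id_i=0$. It also confines $\sum_id_iW_i$ to a box of volume $2x\sqrt b\,(2/R)^q$. A Chernoff bound gives $\mathbb E[k^{-(q+2)/2};k\ge1]\le Cb^{-(q+2)/2}$, and (C.3) follows.

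**3. Polynomials cannot predict the labels.** Under the hypothesis of (i), we show that
$$
\mathbb E\max_\tau p(\mathcal E_\tau)\ge c. \tag{C.4}
$$
Let $\pi(y)=\sum_{y'\sim y}p(y')$. Draw $Y'$ from $p$ conditioned on the subcell of $Y$. Given $\mathbf W$, the law of $Y'$ is again $p$.

Each coordinate of $(N,S,T)$ has conditional variance at most $b/4$. So, given $\mathbf W$, some $CR^qb^{(q+1)/2}$ subcells carry mass at least $0.99$. With $\lambda=c_1R^{-q}b^{-(q+1)/2}$ and $c_1$ small,
$$\mathbb P(\pi(Y)<\lambda)\le0.02 .$$
The hypothesis says that $p(Y)\le(Rb^2)^{-q}$ with probability at least $0.99$. Hence, for large $b$,
$$\mathbb P(Y'=Y,\ \pi(Y)\ge\lambda)\le0.01+(Rb^2)^{-q}/\lambda\le0.02 .$$
By (C.3), a sufficiently small $\kappa$ gives
$$\mathbb P\big(Y'\ne Y,\ \pi(Y)\ge\lambda,\ |T(Y)-T(Y')|\le3\kappa\sqrt b\big)\le3C\kappa/c_1\le0.01 .$$
This fixes $\kappa$.

Let $\mathcal G'$ consist of the points of $\mathcal G$ within $5\sqrt b$ of $\mathbb E[T(Y)\mid\mathbf W]$, so that $|\mathcal G'|\le1+10/\kappa$. Each of $T(Y),T(Y')$ leaves that range with probability at most $0.01$. Therefore, with probability at least $0.93$, some $\tau\in\mathcal G'$ has $s_\tau(Y)s_\tau(Y')=-1$.

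Call a subcell of $\mathcal C$ *cut* if some $P_{\mathcal C,\tau}$ with $\tau\in\mathcal G'$ takes both signs on its cube. There are at most $Cb^{q+1}$ cells. By (F2), at most $Cb^{q+1}DR^{q-1}=CR^qb^{-2}$ subcells are cut. Those of mass at most $bR^{-q}$ have total mass at most $C/b$.

For the heavier subcells, (C.3) with $x=\sqrt b$ gives $\mathbb E[\pi(Y)-p(Y)]\le CR^{-q}$. Hence $\mathbb P(\pi(Y)>bR^{-q})\le0.01+C/b$. For large $b$, the subcell of $Y$ is therefore cut with probability at most $0.03$.

If $Y,Y'$ have opposite labels for some $\tau\in\mathcal G'$ and lie in an uncut subcell, then one of them belongs to $\mathcal E_\tau$. It follows that $2(1+10/\kappa)\,\mathbb E\max_\tau p(\mathcal E_\tau)\ge0.9$, which is (C.4).

**4. The size of $\psi_\vartheta$.** In case (i), (C.2), (C.4) and the total variation bound give
$$\mathbb E|\psi_\vartheta|\ge c-\sqrt b|\Delta|/2.$$

In case (ii), the model with the same $f$ and all coefficients zero has $p\equiv2^{-b}$, and so satisfies the hypothesis of (i). Thus $\mathbb E\max_\tau2^{-b}|\mathcal E_\tau|\ge c$. Under the actual coefficients, $p_\theta$ and $p_\vartheta$ are at least $e^{-Cb}$ everywhere. So (C.2) gives $\mathbb E|\psi_\vartheta|\ge e^{-Cb}$, with a larger $C$.

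**5. The mean of $\psi_\vartheta$.** On each cell write $T^\circ=T-\tau_{\mathcal C}$, so that $|T^\circ|\le2b$. By (C.1),
$$
\sum_{\mathcal C}p_\theta\,\psi_\vartheta\,e^{-\Delta T^\circ}=a_{\mathcal C,\theta}\,e^{\Delta\tau_{\mathcal C}}\sum_{\mathcal C}\psi_\vartheta\,e^{\vartheta T}e^{\eta^\top(S-z)} .
$$
The constraints in (2.1) remove the Taylor polynomial of degree $D$ of the last exponential. The remainder is at most $e^{2B}\|\eta\|_1^{D+1}/(D+1)!$ times that exponential. Summing over cells gives
$$
\big|\mathbb E[\psi_\vartheta e^{-\Delta T^\circ}]\big|\le\zeta':=e^{Cb}\|\eta\|_1^{D+1}/(D+1)! .
$$

Wherever $\psi_\vartheta\ne0$, it has the sign of $T^\circ$, and $|T^\circ|\ge\kappa\sqrt b$. Hence $\psi_\vartheta(1-e^{-\Delta T^\circ})$ has the sign of $\Delta$, and
$$
\operatorname{sign}(\Delta)\,\mathbb E\psi_\vartheta\ge\big(1-e^{-\kappa\sqrt b|\Delta|}\big)\mathbb E|\psi_\vartheta|-\zeta' . \tag{C.5}
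$$
The same cancellation with slope $\vartheta$ gives $|\mathbb E_\vartheta\psi_\vartheta|\le\zeta'$. By the total variation bound,
$$
|\mathbb E\psi_\vartheta|\le\zeta'+\sqrt b|\Delta|/2. \tag{C.6}
$$

The first term on the right of (C.5) is always nonnegative. By Step 4, when $\sqrt b|\Delta|\le c$ it is at least $c\sqrt b|\Delta|$ in case (i), and at least $e^{-Cb}\sqrt b|\Delta|$ in case (ii). Integrating (C.5) and (C.6) over the trial value, as in (2.2), proves (A.1). ∎

### C.2 Proof of Lemma A.2

By a Chernoff bound, $h$ fails to be admissible with probability at most $Ce^{-cKh}$. Since $Kh_0\ge1$, we obtain $\mathbb E[(\hat h/h_0)^{4\beta};\ \hat h\text{ exists}]\le C$. The probability that $\hat h$ does not exist is at most $Ce^{-cK}\le Cr$. Also $(\gamma h_0)^{2\beta}+(nh_0)^{-1}\le Cr$.

Condition on the identifiers. Let $M$ be the number of blocks used, so that $bM\ge cn\hat h\ge c/r$, and put $\bar r=r+(\gamma\hat h)^{2\beta}$. Let $P^*$ be the Taylor polynomial of degree $l$ of $t\mapsto\theta(u_0+\gamma\hat ht)$ at $0$. Its error on $[0,1]$ is at most $L(\gamma\hat h)^\beta$, so it is feasible. Define
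$$
\Gamma(P)=\frac1M\sum_j\{\ell_j(P(t_j))-\ell_j(P^*(t_j))\}.
$$

Group the blocks into $(l+1)$-tuples with one position in each of $I_0,\dots,I_l$. By Lagrange interpolation, each tuple has a position at which $|P-P^*|\ge c\|P-P^*\|$. Using (A.1) and the inequality $(x+y)^2\wedge a\ge\frac12(x^2\wedge a)-y^2$, we get
$$
\mathbb E\Gamma(P)\ge cc_0\{\|P-P^*\|^2\wedge b^{-1}\}-C\bar r .
$$
Each $\ell_j$ is $b^{-1/2}$-Lipschitz. Symmetrization and the contraction inequality [21, Theorem 4.12] give
$$
\mathbb E\sup_{\|P-P^*\|\le x}|\Gamma(P)-\mathbb E\Gamma(P)|^4\le Cx^4(bM)^{-2}\le Cx^4\bar r^2 .
$$

Let $C_1$ be a large constant, and suppose first that $C_1\bar r/c_0\le1/b$. Since $\Gamma(\hat P)\le0$, Markov's inequality gives, for $x^2\ge C_1\bar r/c_0$,
$$
\mathbb P\big(x/2<\|\hat P-P^*\|\le x\big)\le Cc_0^{-4}\bar r^2(x^{-4}+b^4x^4).
$$
Multiplying by $x^2$ and summing over dyadic $x\le4(B+L)$ yields
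$$\mathbb E\|\hat P-P^*\|^2\le Cc_0^{-4}(\bar r+b^4\bar r^2).$$
If $C_1\bar r/c_0>1/b$, this bound holds trivially. Finally, average over the identifiers, and note that $b^4r\le(\log K)^4K^{-2\mu}\le C$. ∎

### C.3 Proof of Lemma A.3

Let $\Theta:\mathbb R\to[0,1]$ be smooth and supported on $[-1,1]$, with $\Theta(0)=1$. Let $\delta=c_*\delta_0$, where $c_*\le\omega$ is small. Compare
$$\theta_0\equiv0\qquad\text{and}\qquad\theta_1(u)=\delta\,\Theta((u-u_0)/w).$$
Taking $w=C\delta^{1/\beta}$ ensures the Hölder condition.

Both hypotheses use the intercept $\alpha_0$, and the nuisance value $\xi_0$ at $u_0$. Elsewhere the nuisance function is random. Cut the identifier interval into short pieces, and attach an independent uniform variable to each piece. Under hypothesis $j$, use this variable and the quantile transform to assign to each $u$ in the piece a value with law $\pi_{j,\theta_1(u)}$. Every realization belongs to the model.

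As the pieces shrink, the sources fall in distinct pieces with probability tending to one. The law of the data therefore converges in total variation to the law with independent nuisance values. It suffices to compare these two limit laws.

The expected number of sources in the support of $\theta_1$ is at most $\nu=K(1\wedge2a_0w/\gamma)$. Outside that support the two laws of a source coincide. Hence
$$
\mathrm{TV}\le\sqrt{n_0}\,\delta/4+\min\big\{\nu,\ (\nu J\delta^2)^{1/2}\big\}.
$$
There are three cases, according to which term of $r(KJ)$ is largest.

- For the first term, $\nu\le Cc_*^{1/\beta}$.
- For the second, $\nu J\delta^2\le C(KJ/\gamma)\delta^{1/\mu}\le Cc_*^{1/\mu}$.
- For the third, $\nu J\delta^2\le KJ\delta^2\le c_*^2$.

Thus $\mathrm{TV}\le1/2$ for small $c_*$, and Le Cam's inequality gives $\mathcal R\ge\delta^2/16$. ∎

### C.4 Proof of Lemma A.4

**1. Writing $F$ as a signed mixture of likelihoods.** Let $F^{\rm sym}$ be the average of $F$ over permutations of the observations. The law $\mathbb P_0$ is exchangeable, and $V(Y)$ and $S(Y)$ are symmetric. Hence $\mathbb E_0(F^{\rm sym}-V(Y))^2\le I$.

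Consider one term $e^{\eta^\top S(Y)}\prod_ig_i(W_i)$. For a uniform $s\in\{\pm1\}^m$, put $g^s=1+(\omega/m)\sum_is_ig_i$. Expanding the product gives the polarization identity
$$
\frac1{m!}\sum_{\varpi}\prod_ig_i(W_{\varpi(i)})=\frac{(m/\omega)^m}{m!}\,\mathbb E_s\Big[s_1\cdots s_m\prod_ig^s(W_i)\Big],
$$
where $\varpi$ ranges over permutations.

Let $f^s(w)=g^s(w)(1-\rho+\rho e^{\eta^\top z})/\mathcal N_s$, where $\mathcal N_s\le2$ is the normalizing constant. Since $\omega\le1/10$, we have $1/2\le f^s\le2$. The second factor cancels the logistic normalization, so
$$
e^{\eta^\top S(Y)}\prod_ig^s(W_i)=\mathcal N_s^m\,\mathcal L_{0,(\eta,f^s)} .
$$
Consequently $F^{\rm sym}$ is a finite linear combination of the $\mathcal L_{0,\xi}$, with absolute coefficient sum at most $(2e/\omega)^mK^{\mu/8}$.

Every $\mathcal L_{0,\xi}$ has mean one, and $\mathcal L_{0,\xi_0}=1$. We can therefore write
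$$
\tilde F:=F^{\rm sym}-\mathbb E_0F^{\rm sym}=\Lambda\int\mathcal L_{0,\xi}\,d(\pi_0-\pi_1),\qquad\Lambda\le e^{Cm}K^{\mu/8},
$$
with finitely supported probability laws $\pi_0,\pi_1$. As $V(Y)$ is centered, $\mathbb E_0(\tilde F-V(Y))^2\le I$.

**2. The two mixtures.** Take $J=8I$. The values of $v$ in Lemma A.3 satisfy
$$v^2\le r(KI)\le(KI)^{-2\mu}\le K^{-\mu}.$$
Since $e^{Cm}=K^{o(1)}$, we have $v\Lambda\le1/2$ for large $K$. Set
$$\pi_{j,v}=(1-v\Lambda)\delta_{\xi_0}+v\Lambda\pi_j,$$
and let $p_{j,v}$ denote the corresponding mixture densities in Lemma A.3.

The first two derivatives of $\mathcal L_{v,\xi}$ in $v$ are bounded by $e^{Cm}$, and the first derivative at $(0,\xi_0)$ is $V(Y)$. Thus
$$
p_{0,v}\ge\tfrac12,\qquad\big|p_{1,v}-p_{0,v}-v(V(Y)-\tilde F)\big|\le e^{Cm}K^{\mu/8}v^2 .
$$
It follows that
$$\mathrm{KL}\le\chi^2\le4v^2(I+e^{Cm}K^{\mu/4}v^2)\le8Iv^2 .$$
Lemma A.3 gives $\mathcal R\ge c\{n_0^{-1}\wedge r(8KI)\}$. Since $m\le K^{2\beta}$, the first term of $r$ is dominated by the second. Hence $r(8KI)\ge I^{-2\mu}r/8$. ∎

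### C.5 Proof of Lemma A.5

Split $\{1,\dots,m\}$ into $q$ groups of sizes $m_j\le\lceil m/q\rceil$, and let $E=4qmD_*$. Let $\mathcal V$ be the span of the monomials
$$\prod_jv_j^{k_j}\prod_{i,j}a_{ij}^{e_{ij}},\qquad 0\le k_j<2^{m_j},\quad|e_{ij}|\le E .$$
Its dimension is $2^m(2E+1)^{qm}$.

**1. The map $Q\mapsto(Q|_y)_y$ is injective on $\mathcal V$.** It suffices to show that the $2^m\times2^m$ matrix $\big(\prod_j(v_j^y)^{k_j}\big)_{y,k}$ has a determinant that is not identically zero in $a$. Take $a_{ij}=2^{2^i}$ when $i$ is in group $j$, and $a_{ij}=1$ otherwise. Then $v_j^y$ depends only on the coordinates of $y$ in group $j$, and takes $2^{m_j}$ distinct values. The matrix is then a Kronecker product of invertible Vandermonde matrices.

**2. Most response vectors are pivotal.** Fix an ordering of $\{0,1\}^m$. Call $y$ *pivotal* if some $Q\in\mathcal V$ has $Q|_y\ne0$ and $Q|_{y'}=0$ for all earlier $y'$.

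Impose the conditions $Q|_y=0$ in this order. The dimension falls only at pivotal $y$, each time by at most $(2E+2D_*+1)^{qm}$, and it ends at zero. The fraction of pivotal vectors is therefore at least
$$
\Big(\frac{2E+1}{2E+2D_*+1}\Big)^{qm}\ge1-\frac{qmD_*}E=\frac34 .
$$

**3. Isolating a given vector.** Inverting $a_{i1},\dots,a_{iq}$ preserves $\mathcal V$ and corresponds to flipping $y_i$. Under a uniformly random ordering, all $y$ are therefore pivotal with the same probability, which is at least $3/4$.

Fix $y$. For each $y'\ne y$, with probability at least $1/4$ the vector $y$ is pivotal and $y'$ precedes it. Since $2^m(3/4)^{3m}<1$, there are $3m$ orderings such that, for every $y'\ne y$, this happens in at least one of them.

For each of these orderings in which $y$ is pivotal, take a witness $Q\in\mathcal V$, and let $Q_y$ be the product of the witnesses. Then $Q_y|_{y'}=0$ for $y'\neq y$. Also $Q_y|_y\ne0$, because Laurent polynomials form an integral domain. There are at most $3m$ factors and $3m(E+D_*)\le15qm^2D_*$, which gives the bounds on the exponents. ∎
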